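\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\def\RR{\mathbb R}
\def\Ex{\mathbf E}
\def\KL{\mathcal K}
\def\T{\top}
\def\diag{\mathop{\rm diag}}
\def\tr{\mathop{\rm Tr}}

\begin{document}
\title{Sparse Regression Learning by Langevin Monte-Carlo without Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Langevin Monte-Carlo (LMC) algorithm proposed by Dalalyan and Tsybakov for computing the exponentially weighted aggregate (EWA) with a heavy-tailed sparsity prior. Its target is not log-concave. We first describe, for every design, what the Langevin dynamics achieves in polynomial time. In time $N^{O(r)}$, where $N$ bounds the dimensions and the size of the signal, it reaches a model that has no useless variable and that no $r$ further variables can substantially improve.

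We deduce that the output of LMC satisfies sparsity oracle inequalities with leading constant one, in deviation and for any sub-Gaussian noise. With a simple cooling schedule, $N^{O(k)}$ steps give the rate $k(\log N)/n$ against $k$-sparse oracles, with no assumption on the design. A polynomial number of steps, of degree independent of $k$, suffices for a class of designs that includes the restricted isometries and families with arbitrarily large condition number.

Finally, we prove two lower bounds. For arbitrary designs, LMC needs an exponent linear in $k$. Approximating the EWA itself is NP-hard, even for well-conditioned designs. Thus LMC has the statistical accuracy of the EWA in situations where it cannot compute the EWA.
\end{abstract}

\section{Introduction}

A recurring question in high-dimensional regression is which statistical guarantees can be obtained in a reasonable computing time. Suppose that we have $n$ noisy values of a function, and that this function is close to a combination of $k$ elements of a dictionary of size $M\gg n$. Exhaustive search predicts at the rate $k(\log M)/n$ for every dictionary. The Lasso reaches this rate under restricted eigenvalue conditions \cite{BRT}. Without such conditions, least squares with any coordinate-separable penalty can have local minima whose error is of order $n^{-1/2}$ \cite{ZWJ17}. Moreover, under a complexity assumption, no polynomial-time method with $k$-sparse output attains the fast rate on all designs \cite{ZWJ14}.

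Dalalyan and Tsybakov \cite{DT} proposed to replace minimization by averaging. They showed that the exponentially weighted aggregate (EWA) with a Student prior satisfies a sparsity oracle inequality (SOI) with leading constant one, whatever the Gram matrix, and they computed it by Langevin Monte-Carlo (LMC). However, their SOI concerns the exact EWA, and their convergence result for LMC has no rate. It remained open whether the estimator actually returned after a polynomial number of steps is accurate.

The quantitative theory of LMC developed since then \cite{D17,DM} relies on log-concavity or on functional inequalities for the target. For the target of \cite{DT}, Cattiaux and Guillin \cite{CG} bound the Poincar\'e constant under an orthogonality assumption. Polynomial-time samplers of a different kind exist for spike-and-slab posteriors with well-conditioned or random designs \cite{YWJ,MW,KSTZ25,KSTZ26}. Specialized estimators treat some structured ill-conditioned designs \cite{KKMM,KKMR21,KKMR24}. We know of no SOI for the output of LMC with a heavy-tailed prior after polynomially many steps when $M>n$.

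In this paper we prove such inequalities without proving convergence. The starting point is that a polynomial tail creates only logarithmic energy barriers. Hence the diffusion can bring any $r$ variables into or out of the model, while refitting all the others, in time $N^{O(r)}$. Section~\ref{S2} makes this precise. Section~\ref{S3} derives an SOI for arbitrary designs after $N^{O(k)}$ steps, and an SOI in fixed polynomial time under a condition that does not involve the condition number. Section~\ref{S4} shows that the exponent $O(k)$ cannot be improved and that the EWA is hard to compute.

Several ideas are borrowed. Small Fisher information was proposed as a goal of non-log-concave sampling in \cite{BCESZ}. It was used to obtain conditional mixing in \cite{CWZZ}, and analogous ``locally stationary'' distributions were used for inference with slowly mixing chains in \cite{LMRRW}. The Gaussian scale mixture below is that of sparse Bayesian learning \cite{Tip}. Lemma~\ref{L1} is in the spirit of the analyses of stepwise regression in \cite{DK,Zh}. The discretization is treated by the Girsanov argument of \cite{DT,D17}.

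\section{Local equilibrium of the Langevin diffusion}\label{S2}

We observe $Y=f+\xi\in\RR^n$. The design $\mathbb X$ is a deterministic $n\times M$ matrix whose columns have Euclidean norm at most $\sqrt n$. We write $f_\lambda=\mathbb X\lambda$, $\|v\|_n^2=\|v\|^2/n$ and $\|v\|_H^2=v^\T Hv$. Given a temperature $\beta>0$, we change units by setting
$$
X=\mathbb X/\sqrt n,\qquad y=\sqrt{2/\beta}\;Y,\qquad \theta=\sqrt{2n/\beta}\;\lambda,
$$
so that $\|Y-\mathbb X\lambda\|^2/\beta=\|y-X\theta\|^2/2$. The projector onto the span of the columns indexed by $B$ is denoted by $\Pi_B$.

Throughout, $N$ is a power of two larger than $n$, $M$ and an absolute constant, and $p$ is an integer with $100\le p\le N$. We set
$$
\tau=N^{-p},\qquad L=\log(1/\tau)=p\log N .
$$
The letter $C$ denotes absolute constants that may change from line to line. The sparsity prior and the loss are
$$
\pi(d\theta)\propto\prod_{j=1}^M\frac{d\theta_j}{(\tau^2+\theta_j^2)^2},\qquad
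\ell(\theta)=\frac12\|y-X\theta\|^2+\frac{\|\theta\|^2}{2N}.
$$
The small quadratic term plays the role of the Huber factor in \cite{DT}. For $c\in[1/N,1]$ let $\ell_c=c\ell$ and $\mu_c\propto e^{-\ell_c}\pi$. The EWA is the mean of $\mu_1$. The measure $\mu_c$ is invariant for the diffusion
\begin{equation}\label{sde}
d\theta_t=-\nabla U_c(\theta_t)\,dt+\sqrt2\,d\mathbf W_t,\qquad U_c(\theta)=\ell_c(\theta)+2\sum_j\log(\tau^2+\theta_j^2).
\end{equation}

Let $\KL$ be the Kullback--Leibler divergence and $\mathcal I(\nu,\mu)=\int\|\nabla\log(d\nu/d\mu)\|^2d\nu$ the relative Fisher information. We use two classical facts \cite{BGL}.
\begin{itemize}
\item[(F1)] Start (\ref{sde}) from $\nu_0$ and stop it at an independent time uniform on $[0,T]$. The resulting law $\nu$ satisfies $\mathcal I(\nu,\mu_c)\le\KL(\nu_0,\mu_c)/T$. This follows from entropy dissipation and the convexity of $\mathcal I$.
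\item[(F2)] If $\mu\propto e^{-V_1-V_2}$ with $\nabla^2V_1\succeq aI$, $a>0$, and $\sup V_2-\inf V_2\le b$, then $\KL(\nu,\mu)\le e^b\,\mathcal I(\nu,\mu)/(2a)$ for all $\nu$ (Bakry--\'Emery and Holley--Stroock).
\end{itemize}

The prior is a scale mixture: draw independent $\gamma_j\sim\tau^2/\chi_3^2$ and then $\theta_j\sim\mathcal N(0,\gamma_j)$. In particular, $\Ex_\pi\gamma_j=\Ex_\pi\theta_j^2=\tau^2$. Given $\theta$, the variables
\begin{equation}\label{zeta}
\zeta_j=(\tau^2+\theta_j^2)/\gamma_j
\end{equation}
are independent with law $\chi^2_4$. We extend every measure on $\theta$ to the pair $(\theta,\gamma)$ by this conditional law, keeping the same notation. The scales $\gamma_j$ are used only in the analysis. Define the \emph{active set} and the \emph{fit} by
$$
A=\{j:\gamma_j>N^{-14}\},\qquad
F(\gamma)=\min_\theta\Big\{\ell_c(\theta)+\frac12\sum_j\theta_j^2/\gamma_j\Big\},
$$
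and let $\bar\theta(\gamma)$ be the minimizer. The value $\gamma_j=0$ forces $\theta_j=0$, and $\gamma_j=\infty$ leaves $\theta_j$ free. We write $\gamma^{B\to a}$ for $\gamma$ with its entries in $B$ replaced by $a$. Finally, $G=c(X^\T X+I/N)$ is the Hessian of $\ell_c$.

\begin{theorem}\label{T1}
Let $\|y\|^2\le N$. Let $\theta^*$ be supported in a set $S$ of cardinality $k\ge1$, with $\|\theta^*\|^2\le N$. Assume that $\mathcal I(\nu,\mu_c)\le\tau^{7r}$ for an integer $r\ge1$. Then there is a measure $\nu^\circ\le\nu$ of mass at least $1-N^{-20}$ such that, for $\nu^\circ$-almost all $(\theta,\gamma)$,
\begin{itemize}
\item[\rm(a)] $F(\gamma)-F(\gamma^{B\to\infty})\le6|B|L$ whenever $|B|\le r$;
\item[\rm(b)] $F(\gamma^{j\to0})-F(\gamma)\ge L$ for $j\in A$, and $\theta_j^2\le N^{-13}$ for $j\notin A$;
\item[\rm(c)] $\ell_c(\theta)\le F(\gamma)+CL$ and $\|\theta-\bar\theta(\gamma)\|_G^2\le2|A|+CL$;
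\item[\rm(d)] if $|A|+k\le r$, then $F(\gamma)+L|A|\le\ell_c(\theta^*)+6kL$;
\item[\rm(e)] $d\nu^\circ/d\pi\le\exp\{2+8L|A|+F(\gamma)-\ell_c(\theta)\}$.
\end{itemize}
\end{theorem}

Before the proof, we comment on the statement. Properties (a) and (b) are the stopping conditions of a stepwise regression that adds up to $r$ variables or deletes one, refitting the others each time. They hold for every design, although the diffusion only uses gradients. Property (e) will allow us to lower the temperature many times without accumulating errors.

\begin{proof}
We have $G\succeq N^{-2}I$, $G_{jj}\le2$, $0\le F\le\ell_c(0)\le N/2$ and $\ell_c(\theta^*)\le2N^2$. Write $\ell_c(\theta)=\frac12\|\tilde y-\tilde X\theta\|^2$ and $\Gamma=\diag(\gamma)$. Then $F(\gamma)=\frac12\tilde y^\T(I+\tilde X\Gamma\tilde X^\T)^{-1}\tilde y$. The indices in $B$ contribute to $\tilde X\Gamma\tilde X^\T$ a matrix of norm at most $2\sum_{j\in B}\gamma_j$. Therefore
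\begin{equation}\label{pert}
0\le F(\gamma^{B\to0})-F(\gamma)\le 2F(\gamma)\sum_{j\in B}\gamma_j\le N\sum_{j\in B}\gamma_j .
\end{equation}

\emph{Step 1: conditional equilibrium.} Let $|B|\le r$, and let $\gamma_{-B}$ denote the scales outside $B$. Under $\mu_c$, the law of $\theta$ given $\gamma_{-B}$ has the potential
$$
\ell_c(\theta)+\frac12\sum_{j\notin B}\frac{\theta_j^2}{\gamma_j}+2\sum_{j\in B}\log(N^2+\theta_j^2)+2\sum_{j\in B}\log\frac{\tau^2+\theta_j^2}{N^2+\theta_j^2}.
$$
The second derivative of $2\log(N^2+x^2)$ is at least $-1/(2N^2)$. Hence the sum of the first three terms has Hessian at least $I/(2N^2)$. The last term has oscillation at most $4r\log(N/\tau)$. So (F2) holds with the constant $N^2(N/\tau)^{4r}\le\tau^{-5r}$.

Let $\nu_B$ be the law obtained by drawing $\gamma_{-B}$ from $\nu$ and then $(\theta,\gamma_B)$ from $\mu_c(\cdot\,|\,\gamma_{-B})$. The density $d\nu/d\mu_c$ depends on $\theta$ only, so the Fisher informations of the conditional laws average to $\mathcal I(\nu,\mu_c)$. Thus $\KL(\nu,\nu_B)\le\tau^{2r}$, and Pinsker's inequality gives
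\begin{equation}\label{tv}
\|\nu-\nu_B\|_{\rm TV}\le\tau^r .
\end{equation}
There are at most $N^{2r}$ sets of cardinality at most $r$. In a union bound over such sets, we may therefore evaluate each event under a suitable $\nu_B$, at a total cost of $(N^2\tau)^r\le N^{-98}$.

\emph{Step 2: conditional densities.} Fix $B\ne\emptyset$ and $\gamma_{-B}$. Minimizing $\ell_c(\theta)+\frac12\sum_{j\notin B}\theta_j^2/\gamma_j$ over $\theta_{-B}$ gives a function
$$
\varphi(\theta_B)=F(\gamma^{B\to\infty})+\tfrac12\|\theta_B-v\|_H^2,\qquad N^{-2}I\preceq H\preceq G_{BB},\qquad\varphi(0)=F(\gamma^{B\to0}).
$$
Let $w_B(\gamma)$ be the density of $\mu_c(d\gamma_B\,|\,\gamma_{-B})$ with respect to the prior of $\gamma_B$. Gaussian integration yields
$$
w_B(\gamma)=\det(I+H\Gamma_{BB})^{-1/2}e^{-F(\gamma)}/Z\le e^{-F(\gamma)}/Z,\qquad Z=\Ex_\pi e^{-\varphi(\theta_B)} .
$$
We bound $Z$ from below in three ways. Note that the one-dimensional prior gives mass at least $\tau^4$ to $[x-N^{-3},x+N^{-3}]$ whenever $x^2\le N^3$.

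First, $\varphi(0)\le N/2$ implies $\|v\|^2\le N^3$. On the cube $\|\theta_B-v\|_\infty\le N^{-3}$ we have $\varphi\le F(\gamma^{B\to\infty})+1$. Second, for $B=\{j\}$, Jensen's inequality gives $Z\ge e^{-\varphi(0)-\tau^2}$. Third, if $B\supseteq S$, then $\varphi(\theta_B)\le\ell_c(\theta_B,0)\le\ell_c(\theta^*)+1$ on the cube $\|\theta_B-\theta_B^*\|_\infty\le N^{-3}$. This cube has prior mass at least $\tau^{4k}(1-\tau^2N^6)^M$. The three bounds give
\begin{align}
w_B&\le\exp\{5|B|L-F(\gamma)+F(\gamma^{B\to\infty})\}\le\tau^{-5|B|},\label{w1}\\
w_{\{j\}}&\le\exp\{F(\gamma^{j\to0})-F(\gamma)+\tau^2\},\label{w2}\\
w_B&\le\exp\{5kL+\ell_c(\theta^*)-F(\gamma)\}\qquad\text{if }B\supseteq S.\label{w3}
\end{align}

\emph{Step 3: local optimality.} By (\ref{w1}), property (a) fails for a given $B$ with $\nu_B$-probability at most $\tau^{|B|}$. Next, $\pi(j\in A)\le\tau^2N^{14}$. By (\ref{w2}), the first part of (b) fails for a given $j$ with $\nu_{\{j\}}$-probability at most $e\tau N^{14}$. Now fix $A_0$ with $|A_0|+k\le r$ and take $B=A_0\cup S$. By (\ref{w3}), the event that $A=A_0$ and (d) fails has $\nu_B$-probability at most $\tau^k(\tau N^{14})^{|A_0|}$. Finally, $\nu_{\{j\}}(\gamma_j>\tau^{-4})\le\tau$ by (\ref{w1}) and Markov's inequality. The union of all these events has $\nu$-probability at most $N^{-80}$.

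\emph{Step 4: fluctuations of $\theta$.} With $\nu$-probability at least $1-N^{-21}$, all the variables (\ref{zeta}) lie in $[N^{-11},N]$. Then $\tau^2+\theta_j^2\le N^{-13}$ for $j\notin A$, which completes (b). For $j\in A$, (b) and (\ref{pert}) give $\gamma_j\ge1/N$. Hence $A$ coincides with $A'=\{j:\tau^2+\theta_j^2\ge N^{-12}\}$, a set determined by $\theta$. Since $\Ex e^{1-\chi_4^2/2}=e/4\le1$, we have $\sum_{j\in A'}(1-\zeta_j/2)\le L$ outside an event of probability $\tau$. Therefore
\begin{equation}\label{vir}
\frac12\sum_{j\in A}\theta_j^2/\gamma_j\ge|A|-L-1 .
\end{equation}

Under $\nu_\emptyset$ and given $\gamma$, the vector $u=\theta-\bar\theta$ has law $\mathcal N(0,Q^{-1})$, where $Q=G+\Gamma^{-1}$. Let $D=\diag(\mathbf 1_{j\notin A}/\gamma_j)$. Then
$$
\ell_c(\theta)+\frac12\sum_{j\in A}\theta_j^2/\gamma_j=F(\gamma)+\frac12\|u\|^2_{Q-D}+\Big(-\bar\theta^\T Du-\frac12\|\bar\theta\|_D^2\Big).
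$$
Since $D\preceq Q$, the exponential of the last bracket has expectation at most one. The matrix $(Q-D)Q^{-1}$ has eigenvalues in $[0,1]$. Because $(Q^{-1})_{jj}\ge1/Q_{jj}$, its trace is at most $|A|+2\sum_{j\notin A}\gamma_j\le|A|+1$. Hence $\Ex\exp(\|u\|_{Q-D}^2/4)\le e^{(|A|+1)/2}$. Outside an event of probability $2\tau$, the bracket is thus at most $L$ and $\|u\|_{Q-D}^2\le2|A|+2+4L$. Together with (\ref{tv}), (\ref{vir}) and $G\preceq Q-D$, this proves (c).

\emph{Step 5: the density.} Draw $\gamma$ from $\nu$. Resample $\gamma_1,\dots,\gamma_M$ in turn from $\mu_c(d\gamma_j\,|\,\gamma_{-j})$, and then draw $\theta$ from $\mu_c(\cdot\,|\,\gamma)$. Call the resulting law $\nu'$. Markov kernels contract total variation, so (\ref{tv}) and a telescoping sum give $\|\nu-\nu'\|_{\rm TV}\le(M+1)\tau$.

The density of $\nu'(d\gamma)$ with respect to the prior is an average of products of $M$ factors $w_{\{j\}}$. Each factor is at most $\tau^{-5}$. By (\ref{w2}) and (\ref{pert}), it is at most $e^{1/N}$ when $j\notin A$. Moreover, by Hadamard's inequality, on the event $\max_j\gamma_j\le\tau^{-4}$,
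$$
\frac{d\mu_c(\theta\,|\,\gamma)}{d\pi(\theta\,|\,\gamma)}=\det(I+G\Gamma)^{1/2}e^{F(\gamma)-\ell_c(\theta)}\le e\,\tau^{-3|A|}e^{F(\gamma)-\ell_c(\theta)} .
$$
So $\nu'$ satisfies (e) on this event. We take for $\nu^\circ$ the restriction of $\nu\wedge\nu'$ to the complement of the exceptional events of Steps 3 and 4.
\end{proof}

\section{Langevin Monte-Carlo and SOI}\label{S3}

We now turn to the algorithm. It has an integer parameter $r\ge1$, which determines $T=\tau^{-8r}$ and $m=T^3$. It also has a parameter $J$, equal either to $0$ (\emph{fixed temperature}) or to $\log_2N$ (\emph{cooling}).

\begin{quote}
\textbf{Algorithm.} Draw $\theta$ from $\pi$. For $c=2^{-J},2^{-J+1},\dots,1$, draw $h$ uniformly in $[0,T/m]$ and repeat $m$ times
$$\theta\leftarrow\theta-h\nabla U_c(\theta)+\sqrt{2h}\,\mathcal N(0,I).$$
Return the average $\hat\theta$ of the last $m/2$ iterates, and set $\hat f=\sqrt{\beta/2}\,X\hat\theta$.
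\end{quote}
The number of steps is $(J+1)N^{24pr}$. For $J=0$ this is the Euler scheme of \cite{DT}, with a burn-in and other values of the tuning parameters.

We assume that $\Ex e^{u^\T\xi}\le e^{\sigma^2\|u\|^2/2}$ for all $u\in\RR^n$, and that $\beta\ge2\sigma^2$. The errors need not be independent. Let $\lambda^*$ be any deterministic vector with at most $k$ nonzero entries, $1\le k\le M$, such that
\begin{equation}\label{size}
N\ge C_0\,n\big(1+(\|f\|_n^2+\|\lambda^*\|^2)/\beta\big).
\end{equation}
Here and below $C_0$ is a sufficiently large absolute constant. Probabilities refer to both the noise and the algorithm.

\begin{theorem}\label{T2}
Let the design be arbitrary. If cooling is used and $r\ge C_0k$, then with probability at least $1-1/N$,
$$
\|\hat f-f\|_n^2\le\|f_{\lambda^*}-f\|_n^2+\frac{C\beta kL}{n}.
$$
\end{theorem}

The remainder has the same order as that of \cite[Theorem 2]{DT} for the exact EWA. For bounded $k$, the running time is polynomial on every design. To make the exponent independent of $k$, we need a condition on the design. Let $\mathcal P_r$ be the set of matrices $\sum_eb_eb_e^\T$ in which each vector $b_e$ has at most $r$ nonzero entries. These are the matrices of factor width at most $r$ \cite{BCPT}.

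\medskip\noindent\textbf{Assumption G$(r,s,\kappa)$.} Here $0<\kappa\le1$. For every set $V$ of at most $s$ indices and every positive diagonal matrix $D$, there is $P\in\mathcal P_r$ such that
$$
P\preceq\big((X^\T X)_{VV}+D\big)^{-1}\preceq P/\kappa .
$$
Remarks~\ref{R1}--\ref{R4} at the end of this section give examples.

\begin{theorem}\label{T3}
Let Assumption G$(r,s,\kappa)$ hold, with $K=r/\kappa\le N$.
\begin{itemize}
\item[\rm(i)] If cooling is used and $s\ge C_0K^2k+3n\|f_{\lambda^*}-f\|_n^2/(\beta L)$, then with probability at least $1-1/N$,
$$
\|\hat f-f\|_n^2\le\|f_{\lambda^*}-f\|_n^2+\frac{CK^2\beta kL}{n}.
$$
\item[\rm(ii)] If the temperature is fixed, $p\ge400K$ and $s\ge4k+4n(1+\|f\|_n^2/\beta)/L$, then the same holds with $K$ in place of $K^2$.
\end{itemize}
\end{theorem}

For bounded $K$ and $p$, this is the rate $k(\log N)/n$ in polynomial time. The algorithm does not know $k$ and uses no preliminary estimator. No lower bound on the nonzero coefficients is required.

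The proof uses two lemmas, established in the Appendix. Put $\theta^*=\sqrt{2n/\beta}\,\lambda^*$, let $S$ be a set of cardinality $k$ containing its support, and write $\Lambda(\theta)=\ell(\theta)-\ell(\theta^*)$. In the setting of Theorem~\ref{T2} we put $K=1$.

\begin{lemma}\label{L1}
Let $\|y\|^2\le N$ and let $(\theta,\gamma)$ satisfy {\rm(a)--(c)}. Suppose either that $k\le r$, or that Assumption G holds and $|A|+k\le s$. Then
\begin{equation}\label{first}
F(\gamma)-\ell_c(\theta^*)\le CKkL,\qquad c\Lambda(\theta)+\tfrac18\|\theta-\theta^*\|_G^2\le CKkL+|A| .
\end{equation}
In the second case we also have
\begin{equation}\label{junk}
c\Lambda(\theta)+\frac{L|A|}{8K}\le CKkL .
\end{equation}
\end{lemma}

\begin{lemma}\label{L2}
Let $\|y\|^2\le N$. Replacing every step of the algorithm by a run of (\ref{sde}) of duration $h$ changes the joint law of the iterates by at most $\tau$ in total variation.
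\end{lemma}

\begin{proof}[Proof of Theorems~\ref{T2} and~\ref{T3}]
Write $y=\bar f+\varepsilon$ with $\bar f=\sqrt{2/\beta}f$. Then $\Ex e^{u^\T\varepsilon}\le e^{\|u\|^2/2}$. For a projector $\Pi$ of rank $d$, integration over $u\sim\mathcal N(0,\Pi/2)$ gives $\Ex e^{\|\Pi\varepsilon\|^2/4}\le2^{d/2}$. Hence $\|\Pi\varepsilon\|^2\le2d+4x$ with probability at least $1-e^{-x}$. By a union bound, with probability at least $1-4N^{-3}$,
\begin{equation}\label{noise}
\|\varepsilon\|^2\le2n+12\log N,\qquad\|\Pi_{B\cup S}\,\varepsilon\|^2\le\frac5pL|B|+kL\quad\text{for all }B .
\end{equation}
We fix such an $\varepsilon$. By (\ref{size}), $\|y\|^2$, $\|\varepsilon\|^2$ and $\|\theta^*\|^2$ are at most $N$. By Lemma~\ref{L2}, we may work with the diffusion.

\emph{Step 1: one stage.} Call a sub-probability measure $\rho$ \emph{$W$-warm at level $c$} if $\rho\le e^{W-c\Lambda}\pi$. Assume also that $\rho$ has mass $|\rho|\ge1/2$ and that $W\le N^5$. Run (\ref{sde}) from $\rho$ for a time uniform on $[0,T']$, where $T/2\le T'\le T$, and call the result $\bar\rho$.

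The measure $e^{-c\Lambda}\pi$ is invariant, so $\bar\rho$ is $W$-warm. Since $\Ex_\pi e^{L|A|}\le(1+\tau N^{14})^M\le2$, outside a set of $\bar\rho$-measure $2\tau$ we have
\begin{equation}\label{energy}
c\Lambda(\theta)+L|A|\le W+L .
\end{equation}
Furthermore, $\KL(\rho/|\rho|,\mu_c)\le W+\ell_c(\theta^*)+1\le N^6$. By (F1), Theorem~\ref{T1} applies to $\bar\rho/|\rho|$. Thus there is a measure $\rho^\circ\le\bar\rho$ with $|\rho^\circ|\ge|\rho|-2N^{-20}$ for which (a)--(e) and (\ref{energy}) hold.

We start from the restriction of $\pi$ to $\{\|\theta\|_1\le1/N\}$. Its mass is at least $1-N^2\tau$, and $\ell\le\ell(0)+1$ on its support.

\emph{Step 2: cooling.} Let $W=C_1K^2kL$, with $C_1\ge1$ to be chosen. The initial measure is $W$-warm at level $1/N$. We show that if $\rho$ is $W$-warm at level $c$, then $\rho^\circ$ is $W$-warm at level $2c$, with the same $W$.

On $\{\Lambda\le0\}$ this is clear, since $e^{-c\Lambda}\le e^{-2c\Lambda}$. On $\{\Lambda>0\}$, inequality (\ref{energy}) gives $|A|+k\le(C_1+2)K^2k$. If $C_0\ge C_1+2$, this is at most $r$ in Theorem~\ref{T2} and at most $s$ in Theorem~\ref{T3}(i). We apply (c) and (d) in the first case, and (\ref{first}) and (\ref{junk}) in the second. Since $\Lambda>0$, both cases give
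$$
L|A|\le CK^2kL,\qquad c\Lambda\le CKkL,\qquad F(\gamma)-\ell_c(\theta^*)\le CKkL,
$$
with constants that do not depend on $C_1$. By (e),
$$
\frac{d\rho^\circ}{d\pi}\le\exp\big\{2+8L|A|+F(\gamma)-\ell_c(\theta^*)+c\Lambda\big\}\,e^{-2c\Lambda}\le e^{C_2K^2kL-2c\Lambda}
$$
for an absolute constant $C_2\ge1$. We take $C_1=C_2$. By induction, the law at the beginning of the last stage dominates a measure $\rho$ of mass at least $1-N^{-18}$ that is $W$-warm at level $1$.

At fixed temperature, the last assertion holds directly with $W=\ell(0)+1-\ell(\theta^*)$.

\emph{Step 3: the risk of one iterate.} Let $c=1$, and let $(\theta,\gamma)$ satisfy (a)--(c) and (\ref{energy}). Define the excess risk $R(\theta)=\frac12\|X\theta-\bar f\|^2-\frac12\|X\theta^*-\bar f\|^2$. Then $R\le\Lambda+\varepsilon^\T X(\theta-\theta^*)+\frac12$. By (b), the coordinates outside $A\cup S$ contribute to $X\theta$ a vector of norm at most $N^{-5}$. With $\Pi=\Pi_{A\cup S}$, it follows that
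\begin{equation}\label{risk}
R(\theta)\le\Lambda(\theta)+\|\Pi\varepsilon\|\,\|X(\theta-\theta^*)\|+1 .
\end{equation}

We check that Lemma~\ref{L1} applies. In Theorem~\ref{T2} we have $k\le r$. In Theorem~\ref{T3}(i), inequality (\ref{risk}) and the triangle inequality give $\Lambda\ge-\|X\theta^*-\bar f\|^2-\|\Pi\varepsilon\|^2-1$. Then (\ref{noise}) and (\ref{energy}) yield
$$
0.95\,L|A|\le W+3kL+2n\|f_{\lambda^*}-f\|_n^2/\beta,
$$
so $|A|+k\le s$ provided that $C_0\ge2C_1+5$. In Theorem~\ref{T3}(ii), inequality (\ref{energy}) gives $L|A|\le\|y\|^2/2+1+L$, and $|A|+k\le s$ follows from (\ref{noise}).

Thus (\ref{first}) holds. We also have $\Lambda+bL|A|\le CR_0$, where
\begin{itemize}
\item with cooling, $b=1$ and $R_0=K^2kL$, by (\ref{energy});
\item at fixed temperature, $b=1/(8K)$ and $R_0=KkL$, by (\ref{junk}).
\end{itemize}
Averaging this inequality with the second one in (\ref{first}), we get
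$$
\Lambda+\tfrac1{16}\|X(\theta-\theta^*)\|^2\le CR_0+\tfrac12|A|-\tfrac b2L|A| .
$$
The product in (\ref{risk}) is at most $\frac1{16}\|X(\theta-\theta^*)\|^2+4\|\Pi\varepsilon\|^2$. Hence, by (\ref{noise}) and the conditions on $p$,
$$
R(\theta)\le C_3R_0+\Big(\frac{21}p-\frac b2\Big)L|A|\le C_3R_0
$$
for an absolute constant $C_3$.

\emph{Step 4: averaging.} Start the last stage from $\rho$. Each of its last $m/2$ iterates has a law $\bar\rho$ as in Step 1, so $\bar\rho(R>C_3R_0)\le2N^{-20}$. Moreover, $R\le2\ell+\|\varepsilon\|^2\le2\Lambda+5N^2$, and warmness gives $\bar\rho(\Lambda>W+x)\le e^{-x}$. Hence $\int R_+^2\,d\bar\rho\le CN^{10}$, and the Cauchy--Schwarz inequality gives $\int(R-C_3R_0)_+\,d\bar\rho\le CN^{-5}$. By the convexity of $R$ and Markov's inequality, $R(\hat\theta)\le C_3R_0+1$ with probability at least $1-CN^{-5}$. Since $\|\hat f-f\|_n^2-\|f_{\lambda^*}-f\|_n^2=\beta R(\hat\theta)/n$, the theorems follow.
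\end{proof}

Assumption G makes sense for any positive semidefinite matrix $\Sigma$ in place of $X^\T X$, and it is invariant under rescaling of the variables. The following examples are justified in the Appendix.

\begin{remark}[Comparable matrices]\label{R1}
A block-diagonal matrix with blocks of size at most $r$ satisfies G$(r,\infty,1)$. If $\Sigma$ satisfies G$(r,s,\kappa)$ and $a\Sigma_{VV}\preceq(X^\T X)_{VV}\preceq b\Sigma_{VV}$ for all $|V|\le s$, then the design satisfies G$(r,s,\kappa a/b)$. The case $\Sigma=I$ covers restricted isometries. The case of $2\times2$ blocks covers the design of \cite[Theorem 1]{ZWJ17}, on which every separable penalty has a poor local minimum.
\end{remark}

\begin{remark}[Random designs]\label{R2}
Let the rows of $\mathbb X$ be independent $\mathcal N(0,\Sigma)$ vectors, or Rademacher vectors with $\Sigma=I$. If $\Sigma$ satisfies G$(r,\infty,\kappa)$, then with probability at least $1-2e^{-n/C}$ the normalized design satisfies G$(r,n/(C\log M),\kappa/9)$. In particular, let $\|f\|_n^2/\beta$ be bounded and $k\le n/(C\log M)$, as in the regime of Example~1 of \cite{DT}. For Rademacher designs, Theorem~\ref{T3}(ii) then applies with a constant $p$.
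\end{remark}

\begin{remark}[Strong correlations]\label{R3}
If $\Sigma^{-1}\in\mathcal P_2$, then $\Sigma$ satisfies G$(2,\infty,1)$, whatever its condition number. This covers the walk-summable covariances considered in \cite{KKMM}, and dictionaries of distinct step functions on the line. Since $s=\infty$, such fixed designs need no cooling at any signal-to-noise ratio.
\end{remark}

\begin{remark}[Latent factors]\label{R4}
If $\Sigma$ satisfies G$(r,s,\kappa)$ and $Z$ has $d$ columns, then $\Sigma+ZZ^\T$ satisfies G$(r(d+1),s,\kappa)$. For diagonal $\Sigma$ and fixed $d$, Theorem~\ref{T3} gives a remainder linear in $k$. The bound of \cite{KKMR24} is quadratic in $k$, but their running time is polynomial for all $d$.
\end{remark}

\section{Lower bounds on the computing time}\label{S4}

\subsection{The exponent of the running time}

Property (a) says that after $N^{O(r)}$ steps LMC has exploited every useful group of $r$ variables. The next result is a converse: if no group of comparable size is useful, LMC finds nothing.

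\begin{theorem}\label{T4}
Let the design be arbitrary, $\|y\|^2\le N$ and $C_0(r+J)\le q\le M$. Assume that $\|\Pi_By\|^2\le qL/2$ for all $|B|\le q$. Then $\|X\hat\theta\|^2\le CqL$ with probability at least $1-1/N$.
\end{theorem}

\begin{proof}
Take $\theta^*=0$ in Step 1 of the previous proof. Since $F\le\ell_c(0)$, property (c) gives $c\Lambda\le CL$. Hence a $W$-warm $\rho$ at level $c$ yields a $(W+CL)$-warm $\rho^\circ$ at level $2c$. The initial measure is $1$-warm. Up to a mass $N^{-18}$, every stage of the diffusion therefore starts from a $W$-warm measure with $W=C(J+1)L\le qL/4$.

Let $\delta=N^{-2}$. If at most $q$ coordinates of $\theta$ exceed $2\delta$ in absolute value, then
\begin{equation}\label{low}
\Lambda(\theta)\ge\tfrac12\|X\theta\|^2-\sqrt{qL/2}\,\|X\theta\|-1\ge-qL/4-1 .
\end{equation}
Let $\mathcal R$ be the set of such $\theta$ for which, in addition, at least $q$ coordinates exceed $\delta$. We have $\pi(\mathcal R)\le(M\tau^2/\delta^2)^q\le\tau^{1.9q}$. A $W$-warm measure thus gives mass at most $\tau^q$ to $\mathcal R$, and at most $\tau^q$ to $\{c\Lambda>2qL\}$. There are at most $\tau^{-25r}\le\tau^{-q/2}$ iterates. By a union bound and Lemma~\ref{L2}, with probability at least $1-N^{-2}$ no iterate of the algorithm lies in either set.

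On this event $\|\nabla U_c\|_\infty\le3/\tau$ along the trajectory. Recall that $h\le T^{-2}$. Outside a further event of probability $N^{-2}$, all initial coordinates are smaller than $\delta$ and no coordinate moves by more than $\delta$ in one step. The first iterate with at least $q$ coordinates above $\delta$ would then belong to $\mathcal R$, so there is no such iterate. In the last stage, (\ref{low}) and $\Lambda\le2qL$ give $\|X\theta\|^2\le CqL$ for every iterate, and hence for their average.
\end{proof}

To compare with Theorem~\ref{T2}, let $M=k=2q<n$, let $e_0,\dots,e_k\in\RR^n$ be orthonormal, and put $\bar e=\frac1k\sum_{j\ge1}e_j$. Take the columns $(e_j-\bar e+n^{-1/2}e_0)/\sqrt2$ and the coefficients $\theta_j^*=\sqrt2\,n/k$, and let $\bar f=X\theta^*=\sqrt n\,e_0$. Condition (\ref{size}) holds with $N\asymp n^2$.

For a $q$-sparse $v$ we have $\|Xv\|^2\ge\|v\|^2/4$ and $(\bar f^\T Xv)^2\le q\|v\|^2/2$. Hence $\|\Pi_B\bar f\|^2\le2q$ for $|B|\le q$. With probability at least $1-N^{-3}$ we also have $\|\Pi_B\varepsilon\|^2\le2k+12\log N$ for all $B$, so Theorem~\ref{T4} applies. Suppose that $C(J+1)\le k\le n/(CL)$. With high probability, $\|\hat f-f\|_n^2$ is then at least $\beta/4$ when $r\le k/C$. With cooling and $r\ge C_0k$, it is at most $C\beta kL/n$. Thus the exponent in Theorem~\ref{T2} has the right order as soon as $k\ge C\log N$.

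\subsection{Hardness of computing the EWA}

\begin{proposition}\label{P1}
Let $p=100$ and $M^2\le N<2M^2$. There is $c_0>0$ such that the following problem is NP-hard: given $y$ with $\|y\|^2\le N$ and $X$ with $\frac34I\preceq X^\T X\preceq\frac54I$, find $\tilde\theta$ satisfying $\|X(\tilde\theta-\int\theta\,d\mu_1)\|^2\le c_0ML$.
\end{proposition}

These designs satisfy G$(1,\infty,3/5)$. So, unless ${\rm NP}\subseteq{\rm BPP}$, Theorem~\ref{T3} cannot be obtained by showing that LMC approximates the EWA under Assumption~G.

\begin{proof}
Let $\mathsf A$ be the adjacency matrix of a cubic graph with $M$ vertices and independence number $\omega\ge M/4$. For some $c_1>0$, approximating $\omega$ within $c_1M$ is NP-hard \cite{AK}. Take
$$
X=(I+\mathsf A/12)^{1/2},\qquad y=zX^{-1}\mathbf 1,\qquad\text{where}\quad 3L/z^2=17/36 .
$$
Rounding these inputs to polynomial precision affects only the $o(M)$ terms below. With $x=\theta/z$ and $\Phi(x)=\mathbf 1^\T x-\frac12\|Xx\|^2$, we have $\ell(0)-\ell(\theta)=z^2(\Phi(x)-\|x\|^2/(2N))$.

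Let $Z=\Ex_\pi e^{\ell(0)-\ell}$. Restrict this integral to the cube of half-width one centered at $z$ times the indicator of a largest independent set. The cube has prior mass at least $(\tau^3/(Cz^4))^\omega/2$, so $\log Z\ge z^2(\omega/36-o(M))$.

From now on, expectations are under $\mu_1$, and $B=\{j:|\theta_j|>1\}$. Since $\pi(|\theta_j|>1)\le\tau^3$, the Donsker--Varadhan inequality gives $\KL(\mu_1,\pi)\ge3L\,\Ex|B|-M\log2$. The identity $\log Z=\Ex[\ell(0)-\ell]-\KL(\mu_1,\pi)$ now yields
\begin{equation}\label{gibbs}
\Ex\big[\Phi(x)-\tfrac{17}{36}|B|\big]\ge\omega/36-o(M).
\end{equation}
In particular, $\Ex\|x\|^2=O(M)$. Let $\tilde x$ be $x$ with its entries outside $B$ set to zero. As $\|x-\tilde x\|\le\sqrt M/z$, inequality (\ref{gibbs}) also holds for $\tilde x$.

Let $e(B)$ be the number of edges inside $B$. All degrees equal three, and $(1-a)^2+(1-b)^2+ab\ge2/3$ for all real $a,b$. Therefore
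$$
\Phi(\tilde x)-\frac{17}{36}|B|=\frac{|B|}{36}-\frac12\|\tilde x-\mathbf 1_B\|^2-\frac1{12}\sum_{\text{edges }ij\text{ in }B}x_ix_j\le\frac{|B|-2e(B)-9\|\tilde x-\mathbf 1_B\|^2}{36}.
$$
The three quantities $\omega-|B|+e(B)$, $e(B)$ and $\|\tilde x-\mathbf 1_B\|^2$ are nonnegative. By (\ref{gibbs}), each has expectation $o(M)$. Hence $\Ex\,\mathbf 1^\T x=\omega+o(M)$. If $c_0$ is small enough, $\mathbf 1^\T\tilde\theta/z$ is within $c_1M$ of $\omega$ for all large $M$.
\end{proof}

\section{Conclusion and outlook}

The tractability question raised by \cite{DT} has two answers. The EWA with the sparsity prior is hard to compute in the worst case. Its oracle inequality, including the leading constant one, is nevertheless inherited by LMC. On arbitrary designs this takes $N^{O(k)}$ steps, with an exponent of the right order. Under Assumption G it takes a polynomial number of steps.

Our results do not justify the numerical settings of \cite{DT}. The degrees of our polynomials are very large, and $\tau$ is much smaller than the value used in their experiments. The running time is also polynomial in $\|\lambda^*\|$ rather than in its logarithm. It would be useful to obtain realistic exponents, to decide whether cooling can be dropped in Theorem~\ref{T2}, and to treat nonlinear link functions, for which $\theta$ is no longer Gaussian given $\gamma$.

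\section*{Appendix: proofs of technical results}

\subsection*{A.1. Proof of Lemma~\ref{L1}}

Let $V=A\cup S$, $\gamma^\circ=\gamma^{V^c\to0}$ and $\theta^\circ=\bar\theta(\gamma^\circ)$. By (\ref{pert}), $F(\gamma)\le F(\gamma^\circ)\le F(\gamma)+1$. Strong convexity then gives $\|\theta^\circ-\bar\theta(\gamma)\|_G^2\le2$. Since $F$ is nonincreasing in each argument, the inequalities on $F$ in (a) and (b) hold for $\gamma^\circ$ up to an additive error of one.

We now work in $\RR^V$. Write
$$
\Psi(v)=\ell_c(v)+\frac12\sum_{j\in V\setminus S}v_j^2/\gamma_j=F'+\frac12\|v-\theta'\|_{Q'}^2,
$$
where $F'=F((\gamma^\circ)^{S\to\infty})$. Put $g=F(\gamma^\circ)-F'$ and $\Delta=\|\theta^\circ-\theta^*\|_{Q'}^2$. We have $\Psi(\theta^\circ)\le F(\gamma^\circ)$ and $\Psi(\theta^*)=\ell_c(\theta^*)$. Hence $F(\gamma)-\ell_c(\theta^*)\le g$. By the triangle inequality through $\theta'$, and then (c),
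\begin{equation}\label{Delta}
\Delta\le4g+4(\ell_c(\theta^*)-F')\le8g-4c\Lambda(\theta)+CL .
\end{equation}
Property (c) also gives $\|\theta-\theta^*\|_G^2\le2\Delta+8|A|+CL$. Thus (\ref{first}) follows once we show that $g\le CKkL$. If $k\le r$, this is (a) with $B=S$.

Now let Assumption G hold with $|V|\le s$. The matrix $Q'/c$ is the sum of $(X^\T X)_{VV}$ and a positive diagonal matrix. So $\Omega'=(Q')^{-1}$ satisfies $P\preceq\Omega'\preceq P/\kappa$ for some $P\in\mathcal P_r$.

\emph{Missing variables.} Let $H=\Omega'_{SS}+\Gamma_{SS}$. Writing $v_j^2/(2\gamma_j)=\max_{z_j}(z_jv_j-\gamma_jz_j^2/2)$ for $j\in S\setminus B$ and minimizing over $v$, we find, for $B\subseteq S$,
$$
F((\gamma^\circ)^{B\to\infty})=F'+\max_{z\in\RR^S,\ z_B=0}\big\{z^\T\theta'_S-\tfrac12\|z\|_H^2\big\}.
$$
With $\hat z=H^{-1}\theta_S'$, this gives $g=\frac12\|\hat z\|_H^2$. For $b\ne0$ supported in a set $B\subseteq S$ with $|B|\le r$, the Cauchy--Schwarz inequality and (a) give
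$$
\frac{(b^\T\hat z)^2}{2\,b^\T H^{-1}b}\le\min_{z_B=0}\frac12\|z-\hat z\|_H^2=F(\gamma^\circ)-F((\gamma^\circ)^{B\to\infty})\le7rL .
$$
The matrix $H_0=P_{SS}+\Gamma_{SS}$ is a sum $\sum_eb_eb_e^\T$ with $r$-sparse $b_e$, and $H_0\preceq H\preceq H_0/\kappa$. Therefore
$$
g\le\frac1{2\kappa}\sum_e(b_e^\T\hat z)^2\le\frac{7rL}\kappa\tr(H^{-1}H_0)\le7KkL .
$$

\emph{Superfluous variables.} Every $P\in\mathcal P_r$ satisfies $P\preceq r\diag(P)$. Hence $\Omega'\preceq KD$ with $D=\diag(\Omega')$. Let $\Omega=(G_{VV}+\Gamma_{VV}^{-1})^{-1}$. The matrix $D^{-1/2}(\Omega'-\Omega)D^{-1/2}$ is positive semidefinite, has rank at most $k$ and has norm at most $K$. Its trace is thus at most $Kk$, so $\Omega_{jj}\ge\Omega'_{jj}/2$ for all but at most $2Kk$ indices. For each non-exceptional $j\in A\setminus S$, (b) gives
$$
L-1\le F((\gamma^\circ)^{j\to0})-F(\gamma^\circ)=\frac{(\theta_j^\circ)^2}{2\Omega_{jj}}\le\frac{(\theta_j^\circ)^2}{\Omega'_{jj}} .
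$$
Since $D^{-1}\preceq KQ'$, the right-hand sides sum to at most $K\Delta$. Hence $L|A|\le3KkL+2K\Delta$. Combined with (\ref{Delta}), this proves (\ref{junk}). \qed

\subsection*{A.2. Proof of Lemma~\ref{L2}}

Condition on the step sizes, which are at most $T^{-2}$. The total duration is at most $(J+1)T$, and $\nabla U_c$ is $5\tau^{-2}$-Lipschitz. Convexity of $\ell_c$ gives $-\theta^\T\nabla U_c(\theta)\le\ell_c(0)\le N/2$. By It\^o's formula, the diffusion satisfies $\Ex\|\theta_t\|^2\le1+3Nt$. Since $\|\nabla U_c(\theta)\|\le N+2N\|\theta\|+2\sqrt M/\tau$, we get $\Ex\|\nabla U_c(\theta_t)\|^2\le T/\tau$. If $t'$ is the last grid point before $t$, then
$$
\Ex\|\theta_t-\theta_{t'}\|^2\le2h^2T/\tau+4Mh\le5NT^{-2}.
$$
By Girsanov's formula, the divergence of the law of the diffusion from that of the interpolated Euler scheme is at most
$$
\frac14\int\Ex\|\nabla U_c(\theta_t)-\nabla U_c(\theta_{t'})\|^2\,dt\le\frac{CN(J+1)}{\tau^4T}\le\tau^3 .
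$$
Pinsker's inequality completes the proof. \qed

\subsection*{A.3. Proofs of Remarks~\ref{R1}--\ref{R4}}

The first claim of Remark~\ref{R1} is immediate. The second follows from
$$
(a/b)(b\Sigma_{VV}+D)\preceq(X^\T X)_{VV}+D\preceq b\Sigma_{VV}+D .
$$
For Remark~\ref{R2}, apply the bound on the singular values of a sub-Gaussian matrix \cite[Theorem 4.6.1]{Ver} to each set $V$, after whitening. A union bound gives the comparison of Remark~\ref{R1} with $a=1/4$ and $b=9/4$.

For the last two remarks we identify matrices with quadratic forms. If a matrix $E$ has full column rank $d$, the Cauchy--Binet formula gives
\begin{equation}\label{CB}
\min_w\|a-Ew\|^2=\frac1{\det(E^\T E)}\sum_{|I|=d+1}\det\big([E\ \,a]_I\big)^2,
\end{equation}
where $I$ ranges over sets of rows. Each determinant is a linear form in $d+1$ entries of $a$.

For Remark~\ref{R3}, write
$$
v^\T(\Sigma_{VV}+D)^{-1}v=\min_{u\in\RR^M}\Big\{u^\T\Sigma^{-1}u+\sum_{j\in V}(v_j-u_j)^2/D_{jj}\Big\}.
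$$
The form in braces belongs to $\mathcal P_2$. We eliminate the variables $u_i$ one at a time. Each square containing $u_i$ contains at most one other variable, so (\ref{CB}) with $d=1$ shows that the result stays in $\mathcal P_2$. The inverse of a walk-summable covariance is a rescaled diagonally dominant matrix \cite{KKMM}, and hence lies in $\mathcal P_2$. For step functions covering $0=n_0<n_1<\dots<n_M$ design points, the Gram matrix is a rescaling of $(n_i\wedge n_j)_{i,j\ge1}$. Its inverse is the form $\sum_j(v_j-v_{j-1})^2/(n_j-n_{j-1})$, with $v_0=0$.

For Remark~\ref{R4}, let $Z_V$ consist of the rows of $Z$ indexed by $V$. Then
$$
v^\T(\Sigma_{VV}+D+Z_VZ_V^\T)^{-1}v=\min_{w\in\RR^d}\big\{\|v-Z_Vw\|^2_{(\Sigma_{VV}+D)^{-1}}+\|w\|^2\big\}.
$$
Replacing $(\Sigma_{VV}+D)^{-1}$ by the matrix $P\in\mathcal P_r$ of Assumption G multiplies this minimum by a factor in $[\kappa,1]$. By (\ref{CB}), the resulting form belongs to $\mathcal P_{r(d+1)}$. \qed

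\end{document}
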